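# A policy wrapper without a fallback: the exact threshold for goal-reaching guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy wrappers give a reinforcement learning agent a goal-reaching guarantee by handing control to a fallback policy that already has one. We determine when that policy need not be supplied. Consider an unknown Lipschitz stochastic system on a compact state space. Suppose only that *some* policy approaches the goal exponentially with overshoot factor $K$ and probability at least $1-\varepsilon$, and never multiplies the distance to the goal by more than $L$ in one step. Let $D$ be the dimension of the goal set plus that of the action space. If $\varepsilon(KL)^D\le1$, a single model-free wrapper makes every base policy converge to the goal almost surely, without knowing $\varepsilon$, $K$, $L$ or the Lipschitz constant. If $\varepsilon(KL)^D>1$, every policy converges with probability zero on some such system. In terms of moments, exponential stabilizability in the $\theta$-th moment can replace a fallback if and only if $\theta\ge D$.

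## I. INTRODUCTION

Policies trained by reinforcement learning (RL) often perform well but come with no proof that they complete their task. The CALF-Wrapper of Bolychev, Malaniya, Yaremenko, Krasnaya and Osinenko [1] supplies such a proof without a model. It lets a learned *base policy* act finitely many times, under the supervision of a critic, and leaves all other steps to a *fallback policy*. If the fallback reaches the goal set with probability at least $1-\varepsilon$, so does the wrapped agent.

The knowledge of the system is thus contained in the fallback: someone has to solve the goal-reaching problem before the wrapper can be used. We ask whether a wrapper can produce the guarantee itself, when a fallback is known to exist but is not available.

*The main idea* is to compare two rates. A learner must make about $r^{-D}$ errors of size $r$, and essentially that many suffice. Noise can amplify an error of size $r$ into a large excursion with probability about $r^{\theta}$, where $\theta=\log(1/\varepsilon)/\log(KL)$. Convergence allows only finitely many large excursions. We prove that this comparison is exact: the fallback is dispensable if and only if
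$$\varepsilon\,(KL)^D\le 1 .$$

### A. Key Contributions

- A wrapper that needs no fallback, model, Lyapunov function or resets, and gives any base policy almost sure convergence and finite total cost (Theorem 1).
- An impossibility theorem for all randomized history-dependent policies, which also shows that the cost exponent in Theorem 1 cannot be taken below $D$ (Theorem 2).
- The exact threshold, boundary case included, for goal sets that are convex or have interior (Corollary 3). For regulation to a point, for example, mean-square stabilizability suffices exactly when there are at most two inputs.

### B. Related Work on Model-Free Guarantees

*Fallback architectures* include Simplex [2], CALF [3], the wrapper of [1], its extended version [4], and the training scheme of [5]. All of them take a working controller as input.

*Adaptive and switching control* removes that input for structured uncertainty. Mårtensson [6] treats linear plants. Li et al. [7] and Kim and Lavaei [8] search a finite pool that contains a stabilizer with a known certificate. Ho et al. [9] obtain finitely many mistakes from a compact parametrization and a robust control oracle. The stochastic results [10], [11] concern parametric dynamics. Here the class is nonparametric, and even the best controller may be stable only in probability.

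*Limits of feedback* are known in the form of Guo's critical growth exponent $4$ [12] and the critical Lipschitz constant $3/2+\sqrt2$ of Xie and Guo [13]. They concern escape to infinity. Our threshold concerns convergence in a bounded space and does not depend on the Lipschitz constant.

*Borrowed techniques* are optimistic value estimates [14], falsification [15], multiscale covers and hidden-optimum constructions from Lipschitz bandits [16], and finite-horizon values as Lyapunov functions [17]. Power-law amplification by multiplicative noise goes back to Kesten [18].

## II. PROBLEM STATEMENT

### A. Markov Decision Process

The state space $\mathbb S\subset\mathbb R^n$ is compact, and the action space $\mathbb A$ is a compact metric space. For $z=(s,a)$ and $z'=(s',a')$, put $|z-z'|=\max\{\|s-s'\|,\operatorname{dist}(a,a')\}$. The system is
$$S_{t+1}=f(Z_t,W_t),\qquad Z_t=(S_t,A_t),$$
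where the $W_t$ are i.i.d. and unobserved. The map $f$ is measurable, and there is a $\Lambda$ with $\|f(z,w)-f(z',w)\|\le\Lambda|z-z'|$ for all $z,z',w$. The map $f$, the constant $\Lambda$ and the noise law are unknown.

### B. Policies

A *policy* is any measurable, possibly randomized rule that chooses $A_t$ from the observed history. The *base policy* proposes an action $\hat A_t$ at each time. It is arbitrary and may keep learning while it runs.

### C. Goal Set and Goal Reaching Property

**Definition 1 (Goal set and dimension).** The goal set $\mathbb G\subset\mathbb S$ is known, compact and nonempty. We write $d(s)=\operatorname{dist}(s,\mathbb G)$ and scale so that $d\le1$. We fix $D\ge0$ and $C_0$ such that, for every $r\in(0,1]$, the set $\mathbb G\times\mathbb A$ is covered by at most $C_0r^{-D}$ sets of diameter at most $r$.

Enlarge the state projection of each covering set by $Rr$ and cut it into cubes. This shows that, for $R\ge1$ and $r\in(0,1]$,
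$$\{d\le Rr\}\times\mathbb A\ \text{ is covered by at most }\ CR^nr^{-D}\ \text{ closed sets of diameter}\le r, \tag{1}$$
where $C$ depends only on $n$ and $C_0$.

**Definition 2 (Existence of a fallback).** Let $K,L>1$ and $\varepsilon\in[0,1)$. The system is *$(\varepsilon,K,L)$-stabilizable* if there are a nonempty closed set $\mathbb G_0\subset\mathbb G$, a number $\mu\in(0,1)$ and a policy with the following property. Writing $d_0=\operatorname{dist}(\cdot,\mathbb G_0)$, from every initial state $s$,
$$d_0(S_{t+1})\le L\,d_0(S_t)\quad\text{almost surely, for all }t, \tag{2}$$
$$\mathbb P\big[d_0(S_t)\le K\mu^td_0(s)\text{ for all }t\big]\ge1-\varepsilon. \tag{3}$$

Condition (3) is the uniform $\varepsilon$-improbable goal-reaching property of [1] with an exponential certificate. Condition (2) is a scale-invariant counterpart of the one-step bound assumed there. The set $\mathbb G_0$ is unknown, and $\mathbb G$ itself need not be invariant.

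**Definition 3 (Moment stabilizability).** For $\theta>0$, the system is *$\theta$-stabilizable* if there are such a set $\mathbb G_0$, a policy, and constants $L>1$, $K'$ and $\rho\in(0,1)$ for which (2) holds and
$$\mathbb E\,d_0(S_t)^\theta\le K'\rho^t\,d_0(s)^\theta\quad\text{for all }s,t.$$

Some systems have this property for every $\theta$. This is the case when a stationary policy maps a neighborhood of $\mathbb G_0$ into $\mathbb G_0$, and reaches it from anywhere within a fixed time with probability bounded below. The dimension restriction matters only when noise can amplify small deviations.

## III. PROPOSED APPROACH

The wrapper builds its own critic. It assigns to the current state the smallest value of a Lyapunov function that the data have not refuted. It accepts the proposed action whenever that action is consistent with this value.

### A. Action Selection Mechanism and Its Benefits

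*1) Levels and cells.* Fix $\sigma\in(0,1]$ and $\delta\in(0,\tfrac12]$. The wrapper runs in phases. Phase $j\ge2$ uses
$$M=j^2,\qquad \eta=1/M,\qquad p=D+\sigma/j,\qquad b=(4M)^p .$$
The possible critic values, called *levels*, are $0$ and $y_k=M2^{-k/M}$ for $k\ge0$. Using (1), cover $\{d\le y_k\}\times\mathbb A$ by $n_k\le CM^n2^{kD/M}$ closed sets of diameter at most $y_k/M$. These are the *cells of level $y_k$*.

Each cell starts the phase *active*, with *score* zero. A cell of level $y_k$ is *retired* for the rest of the phase once its score exceeds
$$h_k=\frac{b^2}{8\eta}\log\frac{2^{k+1}n_k}{\delta}.$$

*2) Critic-based decision rule.* Let $\ell_t$ denote the level chosen at time $t$. A level $\ell$ and an action $a$ form a *feasible pair* at time $t$ if:

- (F1) $d(S_t)\le\ell$;
- (F2) $\ell_{i+1}\le M\big(\ell+|Z_i-(S_t,a)|\big)$ for every step $i\le t-2$ of the current phase;
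- (F3) either $\ell=0$, or $(S_t,a)$ lies in an active cell of level $\ell$.

Call step $t$ a *jump* if $\ell_{t+1}>4M\ell_t$. If $\ell_t>0$, its score increment is
$$\Delta_t=(\ell_{t+1}/\ell_t)^p\,\mathbf 1\{t\text{ is not a jump}\}-(1-\eta).$$
This lies in a fixed interval of length $b$ and is at most $b$. If $\ell_t=0$, put $\Delta_t=0$.

> **Algorithm 1: Fallback-free wrapper**
>
> **Require:** a base policy, $\sigma$, $\delta$, a budget $B>0$, and an integer $j_0\ge2$.
>
> **Warm-up.** Apply $\hat A_t$ while $\sum_{i\le t}d(S_i)^{D+\sigma}\le B$. When this first fails, start phase $j_0$.
>
> **At each time $t$ from then on:**
> 1. If no pair is feasible, discard all records and start the next phase at time $t$.
> 2. Let $\ell_t$ be the least level that occurs in a feasible pair.
> 3. If $(\ell_t,\hat A_t)$ is feasible, apply $A_t=\hat A_t$. Otherwise apply any $A_t$ with $(\ell_t,A_t)$ feasible. If $\ell_t>0$, let $c_t$ be a cell as in (F3).
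> 4. If step $t-1$ belongs to the current phase and $\ell_{t-1}>0$, add $\Delta_{t-1}$ to the score of $c_{t-1}$. Retire that cell if its threshold is exceeded.

The algorithm is well defined. At the start of a phase, the level $M$ is feasible. If arbitrarily small positive levels are feasible, then level $0$ is feasible by compactness of $\mathbb A$, so the least level exists. The feasible actions at each level form a compact set with Borel graph, so all choices can be made measurably.

*3) Intuition.* Each cell stands for the hypothesis that acting in it decreases $\ell^p$ on average, and the score tests this hypothesis. A jump is too expensive to be observed once per cell. Condition (F2) therefore lets one jump rule out a whole neighborhood at all much smaller levels.

*4) Trust in the base policy.* The budget $B$ sets how much deviation is tolerated before the first intervention. Unlike in [1], the base policy may act infinitely often.

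### B. Theoretical Analysis

**Theorem 1.** *Suppose that the system is $\theta$-stabilizable for some $\theta>0$ with $\theta\ge D$. Then Algorithm 1 has the following properties, for every base policy and initial state.*

- **(C1)** *(Goal reaching)* $d(S_t)\to0$ *almost surely.*
- **(C2)** *(Finite cost) The total cost $X=\sum_{t\ge0}d(S_t)^{D+\sigma}$ has finite moments of all orders, each bounded uniformly in the base policy and the initial state. In particular, the expected number of steps with $d(S_t)>r$ is $O(r^{-D-\sigma})$.*
- **(C3)** *(Preservation of a good base policy) If the base policy alone has $\mathbb EX\le\delta B$, then with probability at least $1-\delta$ it is never overridden.*
- **(C4)** *(Preservation of safe actions) There is a $j^*$, depending only on the system and $\sigma$, with the following property. If $j_0\ge j^*$, then with probability at least $1-\delta$ the wrapper accepts every proposal that is made in $\mathbb G$ and leads into $\mathbb G_0$ almost surely.*

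*Proof:* We first construct a control Lyapunov function, which is used only in the analysis. We then bound the cost of each phase, and finally show that a late phase is unlikely to end. Define
$$\kappa(z)=\operatorname*{ess\,sup}_w d_0(f(z,w)),\qquad PF(z)=\mathbb E\,F(f(z,W_0)).$$
The function $\kappa$ is $\Lambda$-Lipschitz.

**Proposition 1.** *There are $q>D$, $C_1\ge1$, $\lambda\in(0,1)$, $r_*>0$ and a continuous function $N$ with $d_0\le N\le C_1d_0$, such that every $s$ has an action $a^*(s)$ satisfying*

*(a) $\kappa(s,a^*(s))\le C_1d_0(s)$;*

*(b) $P(N^q)(z)\le\lambda^qN(s)^q$ whenever $|z-(s,a^*(s))|\le r_*N(s)$.*

*Proof:* Under the policy of Definition 3, condition (2) gives, for $q>\theta$,
$$\mathbb E\,d_0(S_t)^q\le K'(\rho L^{q-\theta})^td_0(s)^q.$$
Fix $q>\theta$ with $\rho L^{q-\theta}<1$. Since $W_t$ is independent of $Z_t$, condition (2) also gives $\kappa(Z_t)\le Ld_0(S_t)$ almost surely. Define
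$$U_0=d_0^q,\qquad U_{i+1}(s)=\min_{a}\big[d_0(s)^q+\kappa(s,a)^q+PU_i(s,a)\big].$$

Call a nonnegative function $F$ *regular* if for every $\vartheta>0$ there is a $C_\vartheta$ with
$$F(x)\le(1+\vartheta)F(x')+C_\vartheta|x-x'|^q\quad\text{for all }x,x'.$$
Regular functions are continuous, and $q$-th powers of nonnegative Lipschitz functions are regular. Regularity is preserved by sums, positive multiples, finite minima, minimization over $a$, and $P$. Hence each $U_i$ is regular and the minima are attained. Comparison with the policy above gives a $\Gamma>1$ with $d_0^q\le U_i\le\Gamma d_0^q$ for all $i$.

Choose an integer $T\ge1$ so large that $\gamma=\Gamma^{1/T}$ satisfies $\gamma(1-1/\Gamma)<1$, and set
$$V=\min_{0\le i\le T}\gamma^{T-i}U_i .$$
Then $d_0^q\le V\le U_T\le\Gamma d_0^q=\gamma^TU_0$. So at each $s$ the minimum is attained by some $i\ge1$. Let $a^*(s)$ attain $U_i(s)$. Then $\kappa(s,a^*(s))^q\le\Gamma d_0(s)^q$, and
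$$PV(s,a^*(s))\le\gamma^{T-i+1}PU_{i-1}(s,a^*(s))\le\gamma\big(V(s)-d_0(s)^q\big)\le\gamma(1-1/\Gamma)V(s).$$
Take $N=V^{1/q}$ and $C_1=\Gamma^{1/q}$, which gives (a). Since $PV$ is regular, (b) follows by choosing first $\vartheta$ and then $r_*$ small. $\square$

**Proposition 2.** *There is a polynomial $Q$, depending only on $n,D,C_0,\sigma,\delta$, such that along every trajectory*
$$\sum_{t\text{ in phase }j}\ell_t^p\le Q(j).$$

*Proof:* For consecutive steps of the phase,
$$\ell_{t+1}^p=(1-\eta)\ell_t^p+\ell_t^p\Delta_t+\ell_{t+1}^p\mathbf 1\{t\text{ is a jump}\}. \tag{4}$$
Sum from the first step $t_0$ of the phase to any later step $T$ of it:
$$\eta\sum_{t=t_0}^{T}\ell_t^p\le M^p+\sum_{t=t_0}^{T-1}\ell_t^p\Delta_t+\sum_{\text{jumps }t}\ell_{t+1}^p. \tag{5}$$

*Scores.* A cell of level $y_k$ can be chosen at time $t$ only if its increments from steps up to $t-2$ total at most $h_k$. Its score therefore never exceeds $h_k+2b$. The middle term of (5) is at most
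$$\sum_kn_ky_k^p(h_k+2b)\le CM^{n+p}\sum_k2^{-k(p-D)/M}(h_k+2b).$$
Here $h_k+2b$ is at most $k+1$ times a polynomial in $j$, and $(p-D)/M=\sigma/j^3$. The sum is thus polynomially bounded in $j$.

*Jumps.* Fix $i\ge1$, and put $y=M2^{-i}$ and $r=y/(2M)$. Let $t<u$ be jumps with $\ell_{t+1},\ell_{u+1}\in(y,2y]$. Then $\ell_t,\ell_u<r$, so $u\ne t+1$. Condition (F2) at time $u$ gives
$$y<M\ell_u+M|Z_t-Z_u|<y/2+M|Z_t-Z_u|.$$
Hence $|Z_t-Z_u|>r$. By (F1), these points lie in $\{d\le r\}\times\mathbb A$. By (1), there are at most $Cr^{-D}$ such jumps. The last term of (5) is therefore at most
$$\sum_{i\ge1}C\,2^{(i+1)D}(2M2^{-i})^p=O(M^pj/\sigma).\qquad\square$$

**Proposition 3.** *There is a $j^*$ such that, for $j\ge j^*$, the following holds with conditional probability at least $1-\delta$ given the history at the start of phase $j$. The phase never ends, and it accepts every proposal with $S_t\in\mathbb G$ and $\kappa(S_t,\hat A_t)=0$.*

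*Proof:* Choose $j^*$ so that, for $j\ge j^*$,
$$M\ge\max\{\max N,\ 2C_1^2,\ 2C_1\Lambda,\ 2/r_*\},\qquad p\le q,\qquad(2^{1/M}\lambda)^p\le1-2\eta.$$
The last condition holds eventually because $p\ge\sigma/j$ and $\eta=1/j^2$. Let $\bar N(s)$ be the least level that is at least $N(s)$, so that $N\le\bar N\le2^{1/M}N$.

Call a cell of level $\ell$ *sound* if $P(\bar N^p)\le(1-2\eta)\ell^p$ throughout the cell. For $s\notin\mathbb G_0$, a cell of level $\bar N(s)$ containing $(s,a^*(s))$ has diameter at most $r_*N(s)$. It is sound by Proposition 1(b) and Jensen's inequality.

*The critic is a lower bound.* We claim that if no sound cell has been retired before time $t$, then the phase does not end at $t$, and $\ell_t\le\bar N(S_t)$. Almost surely, $d_0(S_{i+1})\le\kappa(Z_i)$ for all $i$. By induction on $t$, for each step $i\le t-2$ of the phase and each action $a$,
$$\ell_{i+1}\le\bar N(S_{i+1})\le2C_1\kappa(Z_i)\le2C_1\kappa(S_t,a)+M|Z_i-(S_t,a)|. \tag{6}$$
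Consider the pair $(\bar N(S_t),a^*(S_t))$. It satisfies (F1) because $d\le d_0\le\bar N$. It satisfies (F2) by (6) and Proposition 1(a). It satisfies (F3) because its level is zero or it lies in a sound cell. This proves the claim.

Under the same hypothesis, (6) shows that $(0,a)$ is feasible whenever $S_t\in\mathbb G$ and $\kappa(S_t,a)=0$. It remains to bound the probability that a sound cell is ever retired.

*Sound cells survive.* Let $\mathcal F_t$ be the history through time $t$, including all four steps of the algorithm. Fix a sound cell $c$ of level $y_k$. Let $I_t$ indicate that step $t$ belongs to the phase, that $c_t=c$, and that no sound cell has been retired through time $t$. Then $I_t$ is $\mathcal F_t$-measurable.

On $\{I_t=1\}$, the claim gives $\ell_{t+1}\le\bar N(S_{t+1})$, and so $\mathbb E[\Delta_t\mid\mathcal F_t]\le-\eta$. Put $\xi=8\eta/b^2$. On this event Hoeffding's lemma gives
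$$\mathbb E[e^{\xi\Delta_t}\mid\mathcal F_t]\le e^{-\xi\eta+\xi^2b^2/8}=1.$$
Thus $\exp(\xi\sum_{i<t}I_i\Delta_i)$ is a nonnegative supermartingale started at $1$. If $c$ is the first sound cell to be retired, this process exceeds $e^{\xi h_k}$. By the maximal inequality, that has probability at most $e^{-\xi h_k}$. Summing over all cells gives $\sum_kn_ke^{-\xi h_k}=\delta$. $\square$

*Conclusion of the proof of Theorem 1.* Let $\hat\jmath$ be the supremum of the indices of the phases that are started, with $\hat\jmath=0$ if the warm-up never ends. By Proposition 3,
$$\mathbb P[\hat\jmath\ge\max\{j_0,j^*\}+i]\le\delta^i .$$
In every phase, $d(S_t)^{D+\sigma}\le d(S_t)^p\le\ell_t^p$. Proposition 2 gives $X\le B+\sum_{j_0\le j\le\hat\jmath}Q(j)$. This proves (C2), and hence (C1). Claim (C3) is Markov's inequality applied to the warm-up. Claim (C4) is Proposition 3 applied to phase $j_0$. $\blacksquare$

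**Corollary 1.** *An $(\varepsilon,K,L)$-stabilizable system is $\theta$-stabilizable for every $\theta>0$ with $\varepsilon(KL)^\theta\le1$. Hence Theorem 1 applies whenever $\varepsilon(KL)^D\le1$.*

*Proof:* Restart the policy of Definition 2 from the current state each time the bound in (3) is violated. This preserves (2), so initial states in $\mathbb G_0$ need no further argument. Choose $\bar\mu\in(\mu,1)$ with
$$R:=\max\{L/\bar\mu,\ KL\mu/\bar\mu^2\}<KL.$$
Let $\tau\ge1$ be the first violation time. If $\tau=1$, then $d_0(S_\tau)\le Ld_0(s)$. If $2\le\tau<\infty$, then $d_0(S_\tau)\le KL\mu^{\tau-1}d_0(s)$. In both cases $d_0(S_\tau)\le R\bar\mu^\tau d_0(s)$. The quantity
$$u_T=\sup_{s\notin\mathbb G_0}\ \max_{t\le T}\ \mathbb E\Big(\frac{d_0(S_t)}{\bar\mu^td_0(s)}\Big)^\theta$$
is finite by (2). Conditioning at $\tau$ gives $u_T\le K^\theta+\varepsilon R^\theta u_T$. Since $\varepsilon R^\theta<1$, the sequence $u_T$ is bounded.

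For the second statement, take $\theta=D$ if $D>0$, and a sufficiently small $\theta>0$ otherwise. $\blacksquare$

On an unbounded state space, a policy that merely returns to a bounded set can replace the fallback.

**Corollary 2.** *Let $\mathbb S$ be closed and unbounded, and keep the other hypotheses of Theorem 1. Suppose a policy $\pi_c$ is available that reaches $\{d\le1\}$ almost surely from every state. Then (C1) holds for the following variant of Algorithm 1.*

*Whenever $d(S_t)>\sqrt M$ in a phase, put $\ell_t=d(S_t)$ and run $\pi_c$ until $d\le1$. Count this as one step, omitted from (F2) and from the scores. End the phase unless $\ell_{t+1}^p\le(1-\eta)\ell_t^p$.*

*Proof:* Proposition 1 does not use boundedness. The new steps satisfy (4) as an inequality, without its last two terms. Jumps start from the compact set $\{d\le\sqrt M\}\times\mathbb A$, on which $\kappa$ is bounded. So their sizes are almost surely bounded, and the separation argument leaves finitely many with $\ell_{t+1}>M$. Hence $\sum\ell_t^p<\infty$ in each phase.

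In Proposition 3, put $\bar N=N$ wherever $N>M$. We have $N\le C_1(d+\operatorname{diam}\mathbb G)$. For large $j$, this gives $N\le M$ on $\{d\le\sqrt M\}$, which replaces the condition $\max N\le M$. It also gives $\bar N^p\le(1-\eta)M^{p/2}$ on $\{d\le1\}$. The same induction then shows that $\ell_t\le\bar N(S_t)$, and that the phase cannot end before a sound cell is retired.

So, unless the warm-up lasts forever, there is almost surely a last phase. In it $\ell_t\to0$, and $\pi_c$ is called finitely often. $\blacksquare$

## IV. ENVIRONMENTS

We now construct systems in which a fallback exists but cannot be learned. From here on, the setting is as follows.

- $\mathbb G$ is either convex of dimension $g\ge0$, or has nonempty interior, in which case $g=n$.
- $\mathbb A$ is either $[0,1]^m$ with $m\ge1$ and the maximum norm, or a finite set with at least two elements, in which case $m=0$.
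- $\mathbb S=\{s\in\mathbb R^n:d(s)\le1\}$.

Definition 1 holds with $D=g+m$. Fix a unit vector $e$ and a point $o\in\mathbb G$ maximizing $\langle\cdot,e\rangle$. Then $d(o+re)=r$ for $r\ge0$. The initial state is $o$.

### A. The Amplifier

Suppose that $\varepsilon(KL)^D>1$, so that $D>0$. Choose $H\in(L,KL)$ and $\varepsilon'\in(0,\varepsilon)$ with $\varepsilon'H^D>1$. Let $J\ge2$ be the least integer with $L^J\ge H$. Choose $\zeta\in(0,1-\varepsilon')$ so small that
$$\alpha:=\varepsilon'(1-\zeta)^{J-1}\quad\text{satisfies}\quad\alpha H^D>1. \tag{7}$$

Pick $L'\in(\max\{1,H/K\},L)$ and $H'\in(L^{J-1},H)$. Define two continuous piecewise affine functions on $[1,H]$:

- $\varphi(r)=\min\{Lr,H\}$ on $[1,H']$, and $\varphi$ is affine on $[H',H]$ with $\varphi(H)=LH$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[L,L^{J-1}]$, and vanishes outside $(L',H')$.

Extend them by $\varphi(Hr)=H\varphi(r)$, $\chi(Hr)=\chi(r)$ and $\varphi(0)=\chi(0)=0$. Both $\varphi$ and $\chi\varphi$ are Lipschitz on $[0,\infty)$ and at most $Lr$.

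At each step the noise selects one of three modes:

| Mode | Probability | Next state |
|---|---|---|
| up | $\varepsilon'$ | $o+\min\{1,\ \varphi(d(s))+u(s,a)\}\,e$ |
| plain | $1-\varepsilon'-\zeta$ | $o+\min\{1,\ (\chi\varphi)(d(s))+u(s,a)\}\,e$ |
| reset | $\zeta$ | specified below |

The error term $u$ and the reset depend on a sequence of *hidden actions* $a_1,a_2,\dots$, drawn once at the start.

### B. Hidden Actions for a Goal of Positive Dimension

Let $g\ge1$. Choose a $g$-dimensional cube in $\mathbb G$ that does not contain $o$. A reset moves the state to a uniform point of this cube.

Cut the cube into parallel slabs, the $k$-th of width proportional to $k^{-2}$. For each large $k$, place at least a constant times $k^{-2}H^{kg}$ disjoint open balls of radius $2H^{-k}$, centered in slab $k$. We require that they miss the segment $o+[0,1]e$, and that their traces on the affine hull of the cube lie in the slab. Enumerate all these balls, with centers $x_i$ and radii $2r_i$, where $r_i=H^{-k_i}$.

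Draw the $a_i$ independently and uniformly from $\mathbb A$, and set
$$u(s,a)=\sup_i\ \min\big\{r_i,\ (2r_i-\|s-x_i\|)_+,\ \operatorname{dist}(a,a_i)\big\}.$$
This function is $1$-Lipschitz. The fallback plays $a_i$ on ball $i$ and a fixed action elsewhere.

Put $v_i=(2r_i)^m$ if $m\ge1$, and $v_i=\frac12$ if $m=0$. Since only large $k$ are used, we may assume that $v_i\le\frac12$ and that open balls of radius $r_i$ in $\mathbb A$ have probability at most $v_i$. Define
$$\nu_i=\lfloor1/(2v_i)\rfloor,\qquad w_i=\alpha^{k_i}. \tag{8}$$
The series $\sum_i\nu_iw_i$ dominates a multiple of a tail of $\sum_kk^{-2}(\alpha H^D)^k$. It diverges by (7).

### C. Hidden Actions for a Point Goal

Let $g=0$, so that $m\ge1$. Put $r_0=\frac14$, and let $a_0$ be the center of $\mathbb A$. Choose $r_i=H^{-k_i}\le2^{-i}r_{i-1}/6$, put $v_i=(3r_i/r_{i-1})^m\le2^{-i-1}$, and define $\nu_i,w_i$ by (8). By (7), we can take each $k_i$ so large that $\nu_iw_i\ge1$.

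Let the increments $a_i-a_{i-1}$ be independent and uniform on $[-r_{i-1},r_{i-1}]^m$. Set $u=0$, and let a reset move the state to $o+u_0(a)e$, where
$$u_0(a)=\sup_{i\ge1}\ \min\big\{r_i,\ (\operatorname{dist}(a,a_i)-2r_i)_+\big\}.$$
This function is $1$-Lipschitz and vanishes at $\lim_ia_i\in\mathbb A$. The fallback always plays this limit.

## V. IMPOSSIBILITY RESULTS

**Theorem 2.** *In the setting of Section IV, the following hold.*

- **(C1)** *(No goal reaching) If $\varepsilon(KL)^D>1$, there is a family of $(\varepsilon,K,L)$-stabilizable systems such that every policy has $\mathbb P[d(S_t)\to0]=0$ on some member. The members have $\mathbb G_0=\mathbb G$ and share the constants $\mu,\Lambda$ and the noise law.*
- **(C2)** *(No smaller cost exponent) If $0<p<D$, there is a family of systems, each with a stationary policy that maps all states into $\mathbb G$ in one step, such that every policy has $\sum_td(S_t)^p=\infty$ almost surely on some member.*

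*Proof:* We verify that the environments are stabilizable, prove a counting principle, and apply it to the two constructions.

**Proposition 4.** *For every choice of the hidden actions:*

*(a) the fallback satisfies (2) and (3), with $\mathbb G_0=\mathbb G$ and a common $\mu$;*

*(b) from $o+H^{-k}e$, under any policy, the distance reaches $1$ before the next reset with probability at least $\alpha^k$.*

*Proof:* (a) Under the fallback, the error terms vanish and a reset leads into $\mathbb G$. Since $\varphi(r)\le Lr$, condition (2) holds.

Let $\tau$ be the first time with $\chi(d(S_\tau))=0$. For $t<\tau$, we have $d(S_t)\in(L'H^i,H'H^i)$ for some integer $i$, and then $d(S_{t+1})\le H^{i+1}$. So the index $i$ cannot increase before $\tau$, and
$$d(S_t)\le(H/L')\,d(S_0)\quad\text{for }t\le\tau.$$
The distance is zero after time $\tau$ unless the mode at $\tau$ is "up", which has probability at most $\varepsilon'$.

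Choose $T$ with $(1-\zeta)^T\le\varepsilon-\varepsilon'$. Except with this probability, a reset occurs within $T$ steps, and the distance is zero from time $T$ on. Since $H/L'<K$, there is a $\mu<1$ with $K\mu^T\ge H/L'$. This gives (3).

(b) We have $u=0$ on the segment $o+[0,1]e$. One "up" step followed by $J-1$ steps without a reset takes the distance through
$$H^{-k},\ LH^{-k},\ \dots,\ L^{J-1}H^{-k},\ H^{-k+1}.$$
This has probability $\alpha$. Repeat it $k$ times. $\square$

We use the conditional Borel–Cantelli lemma in the following form. Let $R_l\ge0$ be $\mathcal G_{l+1}$-measurable, for a filtration $(\mathcal G_l)$. Almost surely, $\sum R_l=\infty$ implies $\sum\mathbb E[R_l\mid\mathcal G_l]=\infty$. (Stop before the second sum exceeds a constant and take expectations.) If $R_l\le1$, the converse also holds almost surely [19].

Consider a sequence of rounds $l$, each recorded in $\mathcal G_{l+1}$. Each round makes at most one *counted query* to an index $i$, and the query either *hits* or *misses*. Put $Y_l=w_i$ if round $l$ makes a counted query to $i$, and $Y_l=0$ if it makes none. Call $i$ *completed* if it receives a counted hit or $\nu_i$ counted queries.

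**Proposition 5.** *Suppose that a counted query to $i$ hits with conditional probability at most $1/\nu_i$. Suppose also that $R_l\in[0,1]$ satisfies $\mathbb E[R_l\mid\mathcal G_l]\ge c\,\mathbb E[Y_l\mid\mathcal G_l]$ for a constant $c>0$. Then $\sum_lR_l=\infty$ almost surely on the event $\sum_{i\text{ completed}}\nu_iw_i=\infty$.*

*Proof:* Put $Y_l'=Y_l(1+\nu_i\mathbf 1\{\text{hit}\})$, where $i$ is the queried index. Each completed index contributes at least $\nu_iw_i$ to $\sum_lY'_l$, so this sum diverges on the stated event. Moreover,
$$\mathbb E[Y_l'\mid\mathcal G_l]\le2\,\mathbb E[Y_l\mid\mathcal G_l]\le(2/c)\,\mathbb E[R_l\mid\mathcal G_l].$$
Apply the two directions of the lemma in turn. $\square$

*Conclusion of the proof of Theorem 2.* Fix a policy, and work under the joint law of the hidden actions and the trajectory. A round lasts from one reset to the next. Let $R_l$ indicate that the distance reaches $1$ in round $l$. We let $\mathcal G_l$ contain the states, actions and modes preceding the outcome of the $l$-th reset, together with the information revealed below.

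*Case $g\ge1$.* If the reset lands in ball $i$, the action $a$ chosen there is a query to $i$. It hits if $\operatorname{dist}(a,a_i)<r_i$. Reveal whether it hits, and reveal $a_i$ if it does. Count the first $\nu_i$ queries to $i$, stopping at the first hit.

After a miss, the value $u(s,a)$ does not depend on $a_i$. So before a counted query, $a_i$ is conditionally uniform on $\mathbb A$ with at most $\nu_i-1$ balls of radius $r_i$ removed. The hit probability is at most
$$\frac{v_i}{1-(\nu_i-1)v_i}\le\frac{v_i}{\frac12+v_i}\le\min\Big\{\frac12,\frac1{\nu_i}\Big\}.$$

Given that the reset lands in ball $i$, it lands within $r_i$ of $x_i$ with probability $2^{-g}$. A miss there leads to $o+r_ie$ unless the next mode is a reset. By Proposition 4(b), Proposition 5 applies with $c=2^{-g-1}(1-\zeta)$. Almost surely each ball is visited infinitely often, so every index is completed. Hence $d(S_t)=1$ infinitely often.

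*Case $g=0$.* Say that an action $a$ taken at a reset hits $i$ if $\operatorname{dist}(a,a_i)<3r_i$. A hit on $i$ is also a hit on every smaller index. After each reset, reveal the indices that were hit and their hidden actions. This information determines $u_0(a)$.

Call the least index not yet hit *current*. An action at a reset is a query to the current index $i$ if $\operatorname{dist}(a,a_{i-1})\le2r_{i-1}$. Other actions cannot hit $i$ and give no information about $a_i$. Count the first $\nu_i$ queries made while $i$ is current.

Before a counted query, $a_i$ is conditionally uniform on its cube with at most $\nu_i$ balls of radius $3r_i$ removed. This number includes the action that made $i$ current. The hit probability is therefore at most $2v_i\le\min\{\frac12,1/\nu_i\}$. For a query, the terms of $u_0$ with index below $i$ vanish, so a miss gives $u_0(a)=r_i$. Proposition 5 applies with $c=\frac12$.

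If some index $i$ is never hit, every reset gives $d\ge r_i$, and convergence fails. Suppose instead that all indices are hit. An index $i\ge2$ fails to become current only if the first action to hit $i-1$ also hits $i$. The increment $a_i-a_{i-1}$ is independent of $a_{i-1}$ and of the history up to that action, so this has probability at most $v_i$. Since $\sum v_i<\infty$, almost surely all but finitely many indices become current and are completed. Again $d(S_t)=1$ infinitely often.

In both cases convergence has probability zero under the joint law. By Fubini's theorem, it has probability zero for some fixed hidden actions. This proves (C1).

For (C2), replace $\varphi$ by zero and take $H=2$, $\zeta=\frac12$ and $\alpha=2^{-p}$. The constructions of Sections IV-B and IV-C use only $\alpha H^D>1$, which still holds, and now $w_i=r_i^p$. Let $R_l$ be the largest value of $d^p$ in round $l$. The same argument gives $\sum_lR_l=\infty$ almost surely. $\blacksquare$

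**Corollary 3 (Exact threshold).** *In the setting of Section IV, let $K,L>1$ and $\varepsilon\in[0,1)$. The following are equivalent.*

1. *One policy converges to $\mathbb G$ almost surely on every $(\varepsilon,K,L)$-stabilizable system, from every initial state.*
2. *One policy converges to $\mathbb G$ with positive probability on every such system, from every initial state.*
3. $\varepsilon(KL)^D\le1$.

*For the class of $\theta$-stabilizable systems, the same equivalence holds with condition 3 replaced by $\theta\ge D$.*

*Proof:* Sufficiency follows from Theorem 1 and Corollary 1. Necessity of condition 3 is Theorem 2. For $0<\theta<D$, apply Theorem 2 with $K=L=2$ and $\varepsilon=4^{-\theta}$. Its systems are $\theta$-stabilizable by Corollary 1. $\blacksquare$

In the environments of Section IV, the fallback enters $\mathbb G$ by the first reset and stays there. A wrapper that is given this fallback, as in [1], therefore converges almost surely. Above the threshold, access to the fallback raises the worst-case probability of convergence from zero to one. At or below it, that probability is one already.

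These results settle when a guarantee is possible, and they do not make Algorithm 1 efficient: its constants grow at least exponentially with the dimension. The threshold is exact for Lipschitz dynamics. We have not determined how it changes under additional smoothness.
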